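# Local Decisions from Nonlocal Values: Imitating the Optimal Online Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks can be trained to imitate the optimal algorithm for online Bayesian bipartite matching. The existing justification is that the algorithm's total value is approximately local on random geometric graphs, but that guarantee is too coarse to constrain any single decision. We prove that the decisions themselves are local. On sparse random geometric graphs with smoothed edge weights, an explicit rule of radius $r$ predicts all but an $\tilde O(r^{-1/2})$ fraction of the optimal algorithm's actions, uniformly in the size of the graph. The rule is also near-optimal when run on its own. Similar guarantees hold for distance-based weights and for the local minimizer of the value-to-go regression loss used in practice. These results do not come from correlation decay, which we show can fail: on a three-dimensional instance, the actions are locally predictable while the value-to-go differences that define them are not.

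## 1 Introduction

A ride-hailing platform that assigns a driver to a rider gives up whatever that driver could have earned later. This cost depends on the other drivers nearby, whose value depends on their own neighbors, and so on across the city. A dispatcher that looks only at a neighborhood is betting that this chain can be cut.

*Online Bayesian bipartite matching (OBBM)* models the dispatcher's problem. The weighted graph is known in advance, and each online node shows up at its scheduled time with a known probability. The optimal online algorithm, $\mathrm{OPT}_{on}$, scores every action by its *value-to-go (VTG)*, the best expected weight obtainable once that action is chosen.

Hayderi, Saberi, Vitercik, and Wikum (2024) introduced MAGNOLIA, which trains a graph neural network (GNN) to regress these scores on the states visited by $\mathrm{OPT}_{on}$. They measure its accuracy by how often it picks the same action as $\mathrm{OPT}_{on}$. To explain why a local model is appropriate, they prove that on sparse $N$-node bipartite random geometric graphs (b-RGGs), neighborhoods of radius $O(\log N)$ determine the VTG up to a factor $1\pm\epsilon$.

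That error is typically of order $\epsilon N$, whereas the scores of any two actions differ by at most $2$. This leaves a basic question: **can a local model tell what $\mathrm{OPT}_{on}$ will do?**

### 1.1 Our contributions

We show that it can, provided that the weights are random and the model sees which nearby nodes are still unmatched.

**Key challenges.** The standard way to prove that an optimal solution is local is to show that distant data has little influence on it. For OBBM this is false, even with random weights (Theorem 4.2). We argue along the trajectory instead. Every near-optimal algorithm has high likelihood under a softmax policy computed on small clusters, up to an error that measures near-ties. A convexity argument shows that this error is small, even though $\mathrm{OPT}_{on}$ sees all the weights before it acts.

**Theoretical guarantees.** On sparse b-RGGs we obtain the following bounds for radius $r$ (Theorems 3.9 and 3.11). They are independent of $N$ and hold at every constant density.

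| Weights | Explicit rule: disagreement with $\mathrm{OPT}_{on}$ | Explicit rule: regret per arrival | VTG regression: disagreement with $\mathrm{OPT}_{on}$ |
|---|---|---|---|
| Smoothed | $\tilde O(r^{-1/2})$ | $\tilde O(r^{-1})$ | $\tilde O(r^{-1/4})$ |
| Distance-based, dimension $d\ge2$ | $\tilde O(r^{-1/4})$ | $\tilde O(r^{-1})$ | $\tilde O(r^{-1/16})$ |

For smoothed weights, the disagreement vanishes on every graph family of subexponential growth, under any arrival order. The explicit rule also predicts every other near-optimal algorithm (Theorem 3.8).

**Limits of locality.** Without random weights, a constant fraction of decisions can require radius $\Omega(N)$, even on a geometric tree (Theorem 4.1). With random weights, VTG differences can still require radius $\Omega(N^{1/3})$ (Theorem 4.2). Thus a local model's accuracy can tend to one while its regression loss stays bounded away from zero.

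### 1.2 Related work

**Online Bayesian bipartite matching.** Papadimitriou et al. (2021) proved that approximating the value of $\mathrm{OPT}_{on}$ within some constant is PSPACE-hard. Our three-dimensional instance uses literal and clause nodes in the style of their reduction. Approximation algorithms (Braverman et al., 2022; 2025) compete with this value, and Okada et al. (2026) learn GNN value functions for dynamic matching. We know of no earlier bound on how often a local rule agrees with $\mathrm{OPT}_{on}$.

**Locality of optimal solutions.** Correlation decay is known for *offline* matching with random weights on several graph classes (Gamarnik et al., 2006; Krishnan and Ray, 2024; Lam and Sen, 2025). It also holds for decision networks in which noise dominates the interactions (Gamarnik et al., 2014). Locality results for networked control use discounting, weak coupling, or strong regularization (Qu et al., 2019; 2020; Zhang et al., 2022; Chakraborty et al., 2026). We need none of these conditions. Closer in spirit, El Alaoui and Montanari (2019) show that revealing a few labels makes estimation local on amenable graphs, and Swamy et al. (2022) study experts whose hidden context can be inferred from history.

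**Techniques.** The soft Bellman equation goes back to Rust (1987), and we bound it by random perturbations as in Hazan and Jaakkola (2012). Müller and Cayci (2024) bound its error through the smallest action gap, which here can vanish as $N$ grows. Our estimate of near-ties is a sequential relative of the isolation lemma of Beier and Vöcking (2006). Theorem 4.2 adapts the Peierls argument of Ding and Zhuang (2021).

## 2 Notation and Background

Let $G=(L,R,E)$ have $N$ nodes, with offline side $L$ and online side $R=\{1,\dots,m\}$. We write $\mathcal N(t)$ for the neighbors of $t$ and $B_r(v)$ for the nodes within $r$ hops of $v$.

### 2.1 Online Bayesian bipartite matching

Edges have known weights $w_{tu}\in[0,1]$. Node $t$ arrives at time $t$ with probability $p_t$, independently of the others. If $S$ is the set of free offline nodes, the available actions are $A_t(S)=\{\bot\}\cup(\mathcal N(t)\cap S)$. The action $\bot$ skips $t$, so $w_{t\bot}=0$ and $S-\bot=S$. Starting from $\mathcal V_G(S,m+1)=0$, define

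$$Q(S,t,a)=w_{ta}+\mathcal V_G(S-a,t+1),$$
$$\mathcal V_G(S,t)=(1-p_t)\,\mathcal V_G(S,t+1)+p_t\max_{a\in A_t(S)}Q(S,t,a).$$

$\mathrm{OPT}_{on}$ maximizes $Q$, and its expected weight is $\mathcal V(G)=\mathcal V_G(L,1)$.

The *price* of $u\in S$ at time $t$ is $\mathcal V_G(S,t+1)-\mathcal V_G(S-u,t+1)$. It lies between $0$ and $\min\{1,\sum_{t'>t,\,t'\sim u}p_{t'}\}$, since an algorithm can be simulated without $u$ by dropping its edge at $u$. In particular, the scores of two actions differ by at most $2$.

### 2.2 Local rules

**Definition 2.1.** The *$r$-view* at time $t$ is the subgraph induced by $B_r(t)$, rooted at $t$, with its node names, weights, arrival probabilities, past arrival outcomes, and the set $S\cap B_r(t)$. An *$r$-local rule* maps the view and an independent random seed to an action.

With distinct node features, $r+1$ rounds of unrestricted message passing collect the $r$-view. Local rules therefore describe the information available to a GNN.

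Instances may be random, and we put $P=\mathbb E\sum_tp_t>0$. For an online algorithm $\mathsf A$, let $S_t$ be its state at time $t$, let $a_t$ be the action it takes if $t$ arrives, and let $\mathrm{val}(\mathsf A)$ be its expected weight on the realized instance. We average over its decisions by

$$\langle Y_t\rangle=\frac1P\,\mathbb E\sum_tp_tY_t.$$

For $\mathsf A=\mathrm{OPT}_{on}$, this is the distribution of training examples under teacher forcing.

**Definition 2.2.** The *regret* of $\mathsf A$ is $\mathrm{reg}(\mathsf A)=\mathbb E[\mathcal V(G)-\mathrm{val}(\mathsf A)]/P$. The *error* of a rule $f$ against $\mathsf A$ is

$$\mathrm{err}(f;\mathsf A)=\big\langle\mathbf 1\{f\text{ does not output }a_t\text{ at }(S_t,t)\}\big\rangle.$$

We write $\mathrm{err}(f)$ for $\mathrm{err}(f;\mathrm{OPT}_{on})$.

### 2.3 Random instances

In a b-RGG, nodes receive independent embeddings in $[0,1]^d$ from a density bounded by $\beta$. An online node at $x_t$ and an offline node at $y_u$ are adjacent when $\|x_t-y_u\|_\infty\le\Delta$. We assume $\beta N(2\Delta)^d\le\lambda$ for a constant $\lambda$, which is the regime of Hayderi et al. (2024). The arrival probabilities are arbitrary but independent of the embeddings.

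**Definition 2.3.** Weights are *$\varphi$-smooth* if, given the graph, any embeddings, and the arrival probabilities, they are independent with densities at most $\varphi$. A b-RGG has *distance weights* if $w_{tu}=1-\|x_t-y_u\|_2/(\sqrt d\,\Delta)$.

These models follow the uniform and distance-based weights in MAGNOLIA's experiments.

## 3 Theoretical Guarantees

Sections 3.1 and 3.2 construct a local rule and bound its error by two quantities, the growth of the graph and the cost of near-ties. Section 3.3 bounds the latter, and Section 3.4 turns to regression. Proofs given as sketches are completed in Appendix A.

### 3.1 Random clustering

We use the clustering of Calinescu et al. (2001), analyzed as in Fakcharoenphol et al. (2003). Fix an integer $k\geq1$. Draw $\rho$ uniformly from $\{1,\dots,k\}$ and give every node an independent uniform label in $[0,1]$. Each node $v$ picks as its center the node of least label in $B_\rho(v)$.

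Let $H$ be the spanning subgraph of edges whose endpoints pick the same center. An online node is *cut* if it loses an edge. Define

$$\gamma_k=\frac2k\big\langle\ln|B_{k+1}(t)|\big\rangle.$$

**Lemma 3.1.** *We have $\langle\mathbf 1\{t\text{ is cut}\}\rangle\le\gamma_k$. The component of $t$ in $H$ is determined by $\rho$ and the labeled subgraph on $B_{3k}(t)$.*

*Proof.* If the least label in $B_{\rho+1}(t)$ lies in $B_{\rho-1}(t)$, then $t$ and all its neighbors pick that node. So $t$ is cut with probability at most

$$\frac1k\sum_{\rho=1}^k\Big(1-\frac{|B_{\rho-1}(t)|}{|B_{\rho+1}(t)|}\Big)\le\frac1k\sum_{\rho=1}^k\ln\frac{|B_{\rho+1}(t)|}{|B_{\rho-1}(t)|}\le\frac2k\ln|B_{k+1}(t)|.$$

Every node that shares the center of $t$ lies in $B_{2\rho}(t)$, and the centers of the nodes in this ball are determined within $B_{3\rho}(t)$. ∎

### 3.2 A softmax rule predicts every good algorithm

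For $\tau>0$, let $\mathrm{smax}_\tau(z)=\tau\ln\sum_ae^{z_a/\tau}$. Define $\mathcal V^\tau$ and $Q^\tau$ by the recursion of Section 2.1 with $\mathrm{smax}_\tau$ in place of $\max$. By backward induction, $\mathcal V^\tau_G(S,t)$ is nondecreasing in $S$ and in the edge set, and it is additive over connected components.

**Definition 3.2.** The rule $f_{k,\tau}$ draws $H$ once and samples each action from

$$\mu^\tau_H(a\mid S,t)\propto\exp\big(Q^\tau_H(S,t,a)/\tau\big).$$

This distribution depends only on the component of $t$ in $H$, so $f_{k,\tau}$ is $3k$-local. The next lemma converts value into likelihood.

**Lemma 3.3.** *Fix an instance $G$, a spanning subgraph $H$ with set of cut nodes $C$, and an online algorithm $\mathsf A$ on $G$. Let*

$$\mathcal L_\tau=\sum_{t\notin C}p_t\,\mathbb E\ln\frac1{\mu^\tau_H(a_t\mid S_t,t)}.$$

*Then $\tau\mathcal L_\tau\le\mathcal V^\tau(H)-\mathrm{val}(\mathsf A)+\sum_{t\in C}p_t$, with equality if $H=G$.*

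*Proof.* Write $U_t=\mathcal V^\tau_H(\cdot,t)$. If $t\notin C$, then $G$ and $H$ offer the same actions at $t$, and each action $a$ satisfies

$$\mathrm{smax}_\tau Q^\tau_H(S,t,\cdot)=w_{ta}+U_{t+1}(S-a)+\tau\ln\frac1{\mu^\tau_H(a\mid S,t)}.$$

The arrival of $t$ is independent of $(S_t,a_t)$, so

$$\mathbb E[U_t(S_t)-U_{t+1}(S_{t+1})]=p_t\,\mathbb E\Big[w_{ta_t}+\tau\ln\frac1{\mu^\tau_H(a_t\mid S_t,t)}\Big].$$

If $t\in C$, then $U_t(S_t)\ge U_{t+1}(S_t)\ge U_{t+1}(S_{t+1})$, and $\mathsf A$ earns at most $p_t$ in expectation at $t$. Summing over $t$ proves both claims. ∎

The bound is useful when softening raises the value by $o(\tau)$ per arrival. An exact tie raises it by order $\tau$.

**Definition 3.4.** For $T\subseteq R$, let $\mathcal V^{\tau,T}$ be the value obtained by using $\mathrm{smax}_\tau$ only at times in $T$. The *tie cost* is

$$\Gamma(\tau)=\frac1P\sum_t\max_{T\not\ni t}\mathbb E\big[\mathcal V^{\tau,T\cup\{t\}}(G)-\mathcal V^{\tau,T}(G)\big].$$

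**Proposition 3.5.** *For every online algorithm $\mathsf A$,*

$$\mathrm{err}(f_{k,\tau};\mathsf A)\le\gamma_k+\frac{\Gamma(\tau)+\gamma_k+\mathrm{reg}(\mathsf A)}{\tau},\qquad\mathrm{reg}(f_{k,\tau})\le2\gamma_k+\Gamma(2\tau).$$

*Proof.* Softening one time step after another gives

$$\mathbb E\,\mathcal V^\tau(H)\le\mathbb E\,\mathcal V^\tau(G)\le\mathbb E\,\mathcal V(G)+P\,\Gamma(\tau).\tag{1}$$

At an uncut node, the rule misses $a_t$ with probability $1-\mu^\tau_H(a_t\mid S_t,t)\le\ln(1/\mu^\tau_H(a_t\mid S_t,t))$. The first bound now follows from Lemmas 3.1 and 3.3 and (1).

For the second, condition on $G$ and $H$ and regard $f=f_{k,\tau}$ as an algorithm on $H$. The equality case of Lemma 3.3 gives

$$\mathcal V^\tau(H)=\mathrm{val}(f)+\tau\mathcal L_\tau,\qquad\mathcal V^{2\tau}(H)=\mathrm{val}(f)+2\tau\mathcal L_{2\tau}.$$

Cross-entropy is at least entropy, so $\mathcal L_{2\tau}\ge\mathcal L_\tau$. Hence $\mathrm{val}(f)\ge2\mathcal V^\tau(H)-\mathcal V^{2\tau}(H)$.

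Lemma 3.3 applied to $\mathrm{OPT}_{on}$ on $G$ gives $\mathcal V^\tau(H)\ge\mathcal V(G)-\sum_{t\in C}p_t$. Take expectations and apply (1) at temperature $2\tau$. ∎

### 3.3 Random weights have few ties

The state $S_t$ depends on the weights at $t$, so we cannot treat those weights as fresh randomness given the state. We instead absorb all earlier planning into one convex function.

Fix $t\notin T$ and the whole instance except the edges at $t$. Put $c_a(S)=\mathcal V^{\tau,T}_G(S-a,t+1)$. For a vector $Y=(Y_S)_{S\subseteq L}$, let $\Psi(Y)$ be the value of $\mathcal V^{\tau,T}(G)$ when the maximum at each state $(S,t)$ is replaced by $Y_S$. Neither $c$ nor $\Psi$ depends on the edges at $t$. Both $\max$ and $\mathrm{smax}_\tau$ are convex, monotone, and commute with adding constants. Therefore

$$\Psi\text{ is convex and nondecreasing, and }\ \Psi(Y+y\mathbf 1)=\Psi(Y)+p_ty.\tag{2}$$

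**Lemma 3.6.** *For $\varphi$-smooth weights, $\Gamma(\tau)\le2\varphi\langle\deg t\rangle\tau^2$.*

*Proof.* Let $\xi_u$, for $u\in\mathcal N(t)$, be independent standard logistic variables, and let $\xi_\bot=0$. For real scores $z_a$, put $Z=\sum_{u\neq\bot}e^{z_u}$. Then

$$\Pr\Big[\max_{u\ne\bot}(z_u+\xi_u)>s\Big]=1-\prod_{u\neq\bot}\frac1{1+e^{z_u-s}}\ge\frac{Ze^{-s}}{1+Ze^{-s}}.$$

Integrating over $s>z_\bot$ and rescaling gives $\mathbb E\max_a(z_a+\tau\xi_a)\ge\mathrm{smax}_\tau(z)$.

Let $F(w_t)$ denote $\mathcal V^{\tau,T}(G)$ as a function of the weights at $t$, extended to all real vectors. By (2) and Jensen's inequality,

$$\mathcal V^{\tau,T\cup\{t\}}(G)\le\mathbb E_\xi F(w_t+\tau\xi).$$

We add the noise one coordinate at a time. By (2), the restriction of $F$ to one coordinate is convex with slopes in $[0,p_t]$. Up to a constant, it has the form $g(x)=\int(x-y)_+\,\nu(dy)$, where $\nu$ has mass at most $p_t$. Thus

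$$\mathbb E_\xi\, g(x+\tau\xi_u)-g(x)=\int\chi(x-y)\,\nu(dy),\qquad\chi(x)=\tau\ln(1+e^{-|x|/\tau}).$$

We have $\chi\ge0$ and $\int\chi=\pi^2\tau^2/6\le2\tau^2$. Averaging $x$ over a density bounded by $\varphi$ therefore gives at most $2\varphi p_t\tau^2$. Sum over the $\deg t$ coordinates and then over $t$. ∎

With distance weights, the only available randomness is the position of $t$, and moving $t$ also changes its neighbors.

**Lemma 3.7.** *Consider a b-RGG with distance weights and $d\ge2$. There are $C,\tau_0>0$, depending only on $d$ and $\lambda$, such that $\Gamma(\tau)\le C\tau^{4/3}\ln^2(1/\tau)$ for $\tau\le\tau_0$.*

*Proof sketch.* Move $x_t$ by a small random step. If two nearly tied actions point in different directions, this gains more than softening does. Integrated over $x_t$, the gain is of second order in the step length, because a step and its reverse cancel. ∎

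We can now state the main results.

**Theorem 3.8.** *Let the weights be $\varphi$-smooth on an arbitrary graph. Choose positive $D\ge\langle\deg t\rangle$ and $\epsilon\ge\gamma_k$, and set $\tau=\sqrt{\epsilon/(\varphi D)}$. Then $\mathrm{reg}(f_{k,\tau})\le10\epsilon$, and every online algorithm $\mathsf A$ with $\mathrm{reg}(\mathsf A)\le\epsilon$ satisfies*

$$\mathrm{err}(f_{k,\tau};\mathsf A)\le4\sqrt{\varphi D\epsilon}+\epsilon.$$

*Proof.* Lemma 3.6 gives $\Gamma(\tau)\le2\epsilon$ and $\Gamma(2\tau)\le8\epsilon$. Apply Proposition 3.5. ∎

On families of subexponential growth, $\gamma_k\to0$ uniformly in $N$. On every graph, $\gamma_k\le2\ln N/k$.

**Theorem 3.9.** *Fix $d$, $\lambda$, and a weight model below. For every $r\ge3$, there is a single $r$-local rule $f$ with the following guarantees on all b-RGGs, of every size.*

1. *With $\varphi$-smooth weights, $\mathrm{err}(f)=O\big(\sqrt{\varphi\log r/r}\big)$ and $\mathrm{reg}(f)=O(\log r/r)$.*
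2. *With distance weights and $d\ge2$, $\mathrm{err}(f)=O(r^{-1/4}\log^2r)$ and $\mathrm{reg}(f)=O(\log^2r/r)$.*

*The implied constants depend only on $d$ and $\lambda$.*

*Proof.* Let $k=\lfloor r/3\rfloor$. Nodes within $j$ hops of $t$ lie within distance $j\Delta$ of it. Hence $\langle\deg t\rangle\le\lambda$ and $\langle|B_j(t)|\rangle\le1+\lambda j^d$. By Jensen's inequality,

$$\gamma_k\le\epsilon:=\frac2k\ln\big(1+\lambda(k+1)^d\big).$$

Part 1 is Theorem 3.8 with $D=\lambda$. Part 2 follows from Proposition 3.5 and Lemma 3.7 with $\tau=k^{-3/4}$. Bounded $k$ is absorbed into the constants, since error and regret are at most $1$. ∎

### 3.4 Regression on the value-to-go

In this section, $\langle\cdot\rangle$ refers to the run of $\mathrm{OPT}_{on}$. MAGNOLIA fits scores $\hat Q$ under the squared loss

$$\mathrm{Loss}(\hat Q)=\Big\langle\sum_{a\in A_t(S_t)}\big(\hat Q(\text{view},a)-Q(S_t,t,a)\big)^2\Big\rangle$$

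and plays the action of highest score. We show that minimizing this loss yields high accuracy, however large the minimum is. The *margin* of a state is the difference between its two largest scores, or $\infty$ if it has only one action.

**Lemma 3.10.** *For every $\theta>0$, $\langle\mathbf 1\{\mathrm{margin}\le\theta\}\rangle\le4\Gamma(\theta)/\theta$.*

*Proof.* Soften only time $t$, and follow the actions of $\mathrm{OPT}_{on}$ before $t$. This shows that

$$\mathcal V^{\theta,\{t\}}(G)-\mathcal V(G)\ge p_t\,\mathbb E\big[\mathrm{smax}_\theta Q(S_t,t,\cdot)-\max_aQ(S_t,t,a)\big].$$

When the margin is at most $\theta$, the quantity in brackets is at least $\theta\ln(1+e^{-1})\ge\theta/4$. Take expectations and sum over $t$. ∎

**Theorem 3.11.** *Suppose that some $r$-local rule has error at most $e_r$. Let $\hat Q$ be within $\zeta$ of the least loss among all functions of the $r$-view, and let $\hat f$ maximize $\hat Q$. Then for every $\theta>0$,*

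$$\mathrm{err}(\hat f)\le\frac{4\Gamma(\theta)+2e_r+\sqrt{2\zeta}}{\theta}.$$

*On b-RGGs with $\zeta=0$, the error is $\tilde O(r^{-1/4})$ for smooth weights with fixed $\varphi$, and $\tilde O(r^{-1/16})$ for distance weights with $d\geq2$.*

*Proof.* Abbreviate $Q(a)=Q(S_t,t,a)$, and let $\bar Q(a)$ be its conditional expectation given the view. Then $\bar Q$ minimizes the loss, and $\langle\|\hat Q-\bar Q\|_2^2\rangle\le\zeta$.

Let $\hat a$ be the action of $\hat f$ and let $a'$ be the action of the given rule. Both are functions of the view and independent randomness. Since $\hat Q(a')\le\hat Q(\hat a)$,

$$\langle Q(a')-Q(\hat a)\rangle=\langle\bar Q(a')-\bar Q(\hat a)\rangle\le\sqrt2\,\langle\|\hat Q-\bar Q\|_2\rangle\le\sqrt{2\zeta}.$$

Scores differ by at most $2$, so $\langle Q(a_t)-Q(a')\rangle\le2e_r$. Therefore $\langle Q(a_t)-Q(\hat a)\rangle\le2e_r+\sqrt{2\zeta}$.

If $\hat a\ne a_t$, then either the margin is at most $\theta$ or $Q(a_t)-Q(\hat a)>\theta$. Lemma 3.10 and Markov's inequality give the bound.

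For the rates, take $e_r$ from Theorem 3.9. Use $\theta=e_r^{1/2}$ with Lemma 3.6, and $\theta=e_r^{3/4}$ with Lemma 3.7. ∎

## 4 Limits of Locality

The value theorem of Hayderi et al. (2024) allows arbitrary weights. No such theorem holds for decisions, even on graphs that are very easy to decompose.

**Theorem 4.1.** *For every $n$, there is an instance with $10n+1$ nodes on which every $2n$-local rule has error at least $1/14$. Its graph is a tree of maximum degree three and is a bipartite geometric graph in the plane.*

*Proof sketch.* A long path acts as one late node adjacent to many offline nodes. It couples $n$ fair arrivals on the left to $n$ nearly tied decisions on the right. We tune the weights so that each decision is determined by the latest arrival. ∎

Smoothing removes this obstruction, but it does not remove long-range influence.

**Theorem 4.2.** *There is a constant $\varphi$ with the following property. For every $n\ge8$, there is a graph with $\Theta(n^3)$ nodes, maximum degree eight, and $|B_r(v)|=O(r^3)$. It carries $\varphi$-smooth weights and two vectors of arrival probabilities $p^+$ and $p^-$, such that:*

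1. *For $\Omega(n^3)$ online nodes $t$ with $p_t=1$, the two vectors agree on $B_{n/4}(t)$, yet $\mathrm{OPT}_{on}$ matches $t$ differently under them with probability at least $0.8$.*
2. *Choose one of the two vectors uniformly. Any estimate of the differences $Q(S_t,t,a)-Q(S_t,t,\bot)$ from the $(n/4)$-view errs by at least $1/250$ for some $a$, with $\langle\cdot\rangle$-probability at least $1/60$.*

*Proof sketch.* Rarely arriving nodes reward neighboring sites of a cubic box for making the same binary choice. The optimal choices form the ground state of a ferromagnet with weak disorder, and in three dimensions the boundary selects its sign. Some prices depend on that sign before any action has revealed it. ∎

Theorems 3.8 and 3.11 apply to this instance. The binary choices depend on the boundary, but a local rule can still predict most of them from the choices already made nearby.

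## 5 Conclusions

We showed that on sparse geometric graphs with random weights, the optimal online algorithm is locally predictable along its own trajectory. The radius needed does not grow with the graph, and local regression on the VTG recovers the optimal actions even when it cannot recover the VTG.

Theorem 3.11 concerns population loss and accuracy under teacher forcing. It does not bound the width or sample size a GNN needs. Nor does it bound the regret of the fitted model on its own trajectory, where distribution shift can matter (Ross et al., 2011); our regret bounds are for the explicit rule. We also leave open the optimal exponents in $r$, and whether Theorem 4.2 has an analogue in two dimensions.

## A Proofs

### A.1 Proof of Lemma 3.7

Throughout, $C$ depends only on $d$ and $\lambda$. Divide all lengths by $\sqrt d\,\Delta$. A node at $x$ is then adjacent to $u$ when $x-y_u\in K=[-d^{-1/2},d^{-1/2}]^d$, and this edge has weight $w_u(x)=1-\|x-y_u\|_2$. Each embedding has density at most $C/N$.

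Fix $t\notin T$, the arrival probabilities, and all embeddings except $x_t$. For $x\in\mathbb R^d$, let $F(x)$ and $F^+(x)$ be $\mathcal V^{\tau,T}(G)$ and $\mathcal V^{\tau,T\cup\{t\}}(G)$ when $x_t=x$. Let $\mathcal N(x)$ and $\deg(x)$ be the resulting neighborhood and degree. By (2),

$$0\le F^+(x)-F(x)\le p_t\tau\deg(x).\tag{3}$$

It suffices to show that $\mathbb E\int(F^+-F)\,dx\le Cp_tN\tau^{4/3}\ell^2$, where $\ell=\ln(1/\tau)$.

Set $\kappa=\tau^{1/3}$ and $h=5d\tau\ell/\kappa$. Take $\tau_0\le1/e$ small enough that $h\le1$ and $\kappa\le d^{-1/2}$. Let $z$ be uniform on $\{\pm he_1,\dots,\pm he_d\}$. For $x$ distinct from all $y_u$, put

$$v_u=\nabla w_u(x),\qquad v_\bot=0,\qquad J(x)=\sum_{u\in\mathcal N(x)}\|x-y_u\|_2^{-1}\ge\deg(x).$$

Call $x$ *stable* if $\mathcal N(x+z)=\mathcal N(x)$ for every value of $z$. Call it *good* if $\deg(x)\le1/\tau$ and the vectors $v_a$, for $a\in\{\bot\}\cup\mathcal N(x)$, are pairwise at $\ell_\infty$-distance at least $\kappa$.

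**Stable points.** Let $x$ be stable. The inequality $\|y+z\|\le\|y\|+\langle y,z\rangle/\|y\|+\|z\|^2/(2\|y\|)$ gives

$$w_a(x+z)\ge w_a(x)+\langle v_a,z\rangle-h^2J(x).$$

Fix $S$, and let $M(x)$ and $M^+(x)$ be the maximum and soft maximum of the scores $w_a(x)+c_a(S)$. Keeping the best action after the step shows that $\mathbb EM(x+z)\ge M(x)-h^2J(x)$.

Suppose that $x$ is also good, and let $g$ be the margin of these scores. We claim that

$$M^+(x)\le\mathbb EM(x+z)+2h^2J(x).$$

If $g>\tau\ell$, this follows from $M^+-M\le\tau^2\deg(x)\le h^2J(x)$.

If $g\le\tau\ell$, let $a$ and $a'$ be the best two actions. One value of $z$ has $\langle v_{a'}-v_a,z\rangle\ge h\kappa$. Playing $a'$ for that value and $a$ for the others gives

$$\mathbb EM(x+z)\ge M(x)+\frac{h\kappa-g}{2d}-h^2J(x)\ge M(x)+2\tau\ell-h^2J(x).$$

Since $M^+-M\le\tau\ln(1+1/\tau)\le2\tau\ell$, the claim follows.

Now define $I(x)=\mathbb EF(x+z)-F(x)+2p_th^2J(x)$. Applying $\Psi$ and using (2), we find that $I\ge0$ at stable points and $I\ge F^+-F$ at stable good points.

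**Integrating.** The unstable set $U$ lies within distance $h$ of the boundaries of the cubes $y_u+K$, so it has volume at most $CNh$. The function

$$\psi(x,x')=\big(F(x')-F(x)\big)\mathbf 1\{\mathcal N(x)=\mathcal N(x')\}$$

is antisymmetric. Moreover, $\psi(x,x+z)$ vanishes outside a bounded set and has absolute value at most $p_th$. As $z$ is symmetric, $\int\mathbb E\psi(x,x+z)\,dx=0$. Hence

$$\int_{U^c}\big(\mathbb EF(x+z)-F(x)\big)\,dx=-\int_U\mathbb E\psi(x,x+z)\,dx\le Cp_tNh^2.$$

Also $\int J\le CN$, because $d\ge2$. So stable good points contribute at most $Cp_tNh^2$ to $\int(F^+-F)$.

**The remaining points.** Here we use (3). Given any two offline embeddings, $\mathbb E\deg(x)\le C$ for every $x$. There are three cases.

- Unstable points contribute at most $Cp_t\tau Nh$ in expectation.
- Points with $\deg(x)>1/\tau$ contribute at most $p_t\tau^2\,\mathbb E\int\deg(x)^2\,dx\le Cp_tN\tau^2$.
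- Any other point that is not good has two neighbors $u,u'$ with $\|v_u-v_{u'}\|_\infty<\kappa$, since $\|v_u-v_\bot\|_\infty\ge\kappa$ always holds. Given $y_u$ and $x\in y_u+K$, this confines $y_{u'}$ to a sector of volume at most $C\kappa$, which has probability at most $C\kappa/N$. Summing over pairs, these points contribute at most $Cp_t\tau N\kappa$.

The total is at most $Cp_tN(h^2+\tau h+\tau^2+\tau\kappa)\le Cp_tN\tau^{4/3}\ell^2$. ∎

### A.2 Proof of Theorem 4.1

**The instance.** For each $j\le2n$, place offline nodes $s_j$ at $(2j,1)$ and $b_j$ at $(2j+1,0)$. Place online nodes $t_j$ and $t_j'$ at $(2j,2)$ and $t_j''$ at $(2j,0)$. Place a last online node $t^*$ at $(4n+2,0)$. Join online and offline nodes at $\ell_\infty$-distance at most $1$.

The result is the path $t_1'',b_1,t_2'',\dots,b_{2n},t^*$, with $s_j$ attached to $t_j''$ and leaves $t_j,t_j'$ attached to $s_j$. The online nodes arrive in three phases:

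1. $t_1,t_{n+1},t_2,t_{n+2},\dots,t_n,t_{2n}$;
2. all the $t_j'$;
3. all the $t_j''$, and then $t^*$.

For $j\le n$, set

$$\eta_j=4^{j-n-1},\qquad\eta_{n+j}=\eta:=\frac{\eta_1}{3n},\qquad Y_j=\prod_{j<i\le n}(1-\eta_i/2).$$

Nodes $t_1,\dots,t_n$ arrive with probability $1/2$, and each $t_j'$ with probability $1-\eta_j$. All other nodes arrive surely. The edge at $t^*$ has weight $1/2$, and the edge at $t_{n+j}$ has weight $1-\eta+\frac\eta2Y_j(1-\eta_j/2)$. All other weights are $1$.

**The optimal actions.** The last phase is deterministic. It is worth $2n+1/2$ if some $s_j$ is free and $2n$ otherwise. Hence every $t_j'$ is matched whenever possible.

If $Z$ indexes the free nodes $s_i$ after the first phase, the remaining value is therefore

$$2n+\tfrac12+\sum_{i\in Z}(1-\eta_i)-\tfrac12\prod_{i\in Z}(1-\eta_i).$$

Adding an index $j$ to $Z$ increases this by

$$1-\eta_j+\frac{\eta_j}2\prod_{i\in Z}(1-\eta_i).\tag{4}$$

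No first-phase node after $t_j$ is adjacent to $s_j$. So the optimal first-phase continuations with and without $s_j$ are each feasible in the other state. It follows that the price of $s_j$ at $t_j$ lies between the expectations of (4) under these two continuations. In particular, it is less than $1$, and $t_1,\dots,t_n$ are matched whenever they arrive.

Now consider $t_{n+j}$. In the product in (4), the indices above $n$ contribute a factor in $[1-n\eta,1]$. The indices in $(j,n]$ contribute a factor with mean $Y_j$. The price of $s_{n+j}$ is thus $1-\eta+\frac\eta2Y_j\Theta$, where

- $\Theta\le1-\eta_j$ if $t_j$ did not arrive;
- $\Theta\ge1-n\eta-\sum_{i<j}\eta_i=1-\eta_j/3$ if it did.

Comparing with the weight, $\mathrm{OPT}_{on}$ matches $t_{n+j}$ exactly when $t_j$ did not arrive.

Both $t_j$ and $s_j$ are more than $2n$ hops from $t_{n+j}$. The view at $t_{n+j}$ is therefore a function of the arrivals of $t_1,\dots,t_{j-1}$, and any rule errs there with probability $1/2$. There are $n$ such nodes and $P\le7n$. ∎

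### A.3 Proof of Theorem 4.2

For a finite $A\subset\mathbb Z^3$, let $\partial A$ be the set of lattice edges leaving $A$. We use the following estimate of Fisher et al. (1984), in the form used by Ding and Zhuang (2021, Section 3.2, equation (17)).

**Lemma A.1.** *There is a constant $c>0$ with the following property. Let $(Z_A)$ be random variables indexed by the finite subsets of $\mathbb Z^3$, with $Z_\emptyset=0$. Suppose that for some $\varepsilon\le c$, all $A\ne A'$, and all $s>0$,*

$$\Pr[|Z_A-Z_{A'}|\ge s]\le2\exp\Big(-\frac{s^2}{8\varepsilon^2|A\triangle A'|}\Big).$$

*Fix $x\in\mathbb Z^3$. With probability at least $1-e^{-c/\varepsilon^2}$, every finite $A\ni x$ such that $A$ and its complement are connected satisfies $|Z_A|\le|\partial A|$.*

**The instance.** Let $\Lambda=\{1,\dots,n\}^3$ and $q=1/100$. Each site $x\in\Lambda$ has offline nodes $x^+$, $x^-$, and $o_x$. The online nodes arrive in three phases.

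1. Each site has a *test* adjacent to $o_x$, which arrives surely.
2. Each site has a *chooser* adjacent to $x^+$ and $x^-$, which arrives surely.
3. *Clauses* arrive with probability $q$, in consecutive pairs. Each site has a pair with neighborhoods $\{x^+,o_x\}$ and $\{x^-\}$. Each lattice edge $\{x,y\}$ meeting $\Lambda$ has a pair with neighborhoods $\{x^+,y^-\}$ and $\{x^-,y^+\}$, omitting the nodes of any site outside $\Lambda$.

The one exception concerns lattice edges leaving $\Lambda$ at a site $x$. Under $p^+$, the clause of such an edge adjacent to $x^-$ has probability $0$. Under $p^-$, the one adjacent to $x^+$ has probability $0$.

All weights are independent and uniform on $[1-\delta,1]$, for a constant $\delta\le1/100$ chosen below. The size, degree, and growth bounds are immediate, and $P\le3n^3$.

**Two observations.** Each offline node is adjacent to at most seven clauses. So whenever it is offered, its price is at most $7q<1-\delta$, and every arriving node is matched if possible.

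Next, consider the clause phase with a given set of free offline nodes. We claim:

> (∗) Inserting a clause of probability $q$ that has a free neighbor raises the value by between $0.9q$ and $q$.

For the upper bound, simulate the clause's arrival and drop its edge. For the lower bound, fix a free neighbor $u$ and run the old optimal algorithm. Give $u$ to the new clause if it arrives while $u$ is still free, and drop any later match of $u$. Given that the clause arrives, this gains at least $1-\delta$ if no other clause at $u$ arrives, and loses at most $\delta$ otherwise. The expected gain is at least $q(1-6q-\delta)\ge0.9q$.

**Spins.** After the tests, every $o_x$ is matched. The choosers then leave free exactly the nodes $x^{\sigma_x}$, for some $\sigma\in\{+,-\}^\Lambda$.

Let $\omega_x^\pm\in[1-\delta,1]^8$ list the weights at $x^\pm$, indexed by the chooser, the site clause, and the six lattice directions. Let $\Phi(\sigma,\omega)$ be the choosers' total weight plus the value of the clause phase. Then $\mathrm{OPT}_{on}$ selects a maximizer $\sigma$, and we write $\Phi^*(\omega)$ for the maximum.

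Work under $p^+$. For a set $A$, let $\sigma^A$ reverse the spins in $A\cap\Lambda$, and let $\omega^A$ swap $\omega_x^+$ and $\omega_x^-$ there.

Suppose that $\sigma_x=-$, and extend $\sigma$ by $+$ outside $\Lambda$. Let $A$ be the connected component of minus spins containing $x$, with its holes filled. Then $A\subseteq\Lambda$, both $A$ and its complement are connected, and every edge of $\partial A$ joins a minus spin in $A$ to a plus spin outside.

Delete the clauses on $\partial A$. The configurations $(\sigma,\omega)$ and $(\sigma^A,\omega^A)$ then have the same value. Indeed, they are isomorphic except for the order within some pairs of clauses, and this order is irrelevant. Either one clause of the pair has no free neighbor, or each has at most one and these are distinct, so that both actions are forced.

Now restore the deleted clauses, and count those with positive probability and a free neighbor. On each edge of $\partial A$, this count rises from $1$ under $\sigma$ to $2$ under $\sigma^A$, or from $0$ to $1$ if the edge leaves $\Lambda$. By (∗),

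$$\Phi(\sigma,\omega)\le\Phi(\sigma^A,\omega^A)-0.8q|\partial A|\le\Phi^*(\omega^A)-0.8q|\partial A|.\tag{5}$$

Define $Z_A=\frac2q\big(\Phi^*(\omega^A)-\Phi^*(\omega)\big)$. Changing the weights at one site changes $\Phi^*$ by at most $2\delta$. Given the weights outside $A\triangle A'$, the difference $Z_A-Z_{A'}$ has mean zero, because swapping on $A\triangle A'$ preserves the law of $\omega$ and reverses its sign. McDiarmid's inequality gives the hypothesis of Lemma A.1 with $\varepsilon=2\delta/q$.

Choose $\delta$ so that the lemma's conclusion holds with probability at least $0.9$, and set $\varphi=1/\delta$. On that event, (5) and $|\partial A|\ge6$ give

$$\Phi(\sigma,\omega)\le\Phi^*(\omega)-q\quad\text{for every }\sigma\text{ with }\sigma_x=-.\tag{6}$$

By symmetry, under $p^-$ the same holds with probability at least $0.9$ for every $\sigma$ with $\sigma_x=+$.

At least $n^3/8$ sites are farther than $n/4$ from the complement of $\Lambda$. The $(n/4)$-neighborhoods of their tests and choosers contain no boundary clause. At each such site, both events hold with probability at least $0.8$, and the chooser is then matched differently under $p^+$ and $p^-$. This proves part 1.

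**Prices.** Let $\Phi_x$ be defined like $\Phi$, but with $o_x$ left free. All later tests are matched, so the price of $o_x$ at its test is $\max_\sigma\Phi_x(\sigma,\omega)-\Phi^*(\omega)$. Deleting and restoring the clause $\{x^+,o_x\}$ and applying (∗) gives

$$\Phi_x-\Phi\le0.1q\ \text{ if }\sigma_x=+,\qquad0.9q\le\Phi_x-\Phi\le q\ \text{ if }\sigma_x=-.$$

On the two events above, the price is therefore at most $0.1q$ under $p^+$, by (6), and at least $0.9q$ under $p^-$.

At the test of each of these sites, the $(n/4)$-view is the same under both vectors. The difference $Q(S_t,t,o_x)-Q(S_t,t,\bot)$ is the edge weight minus the price. With a uniformly chosen vector, any estimate of it thus errs by at least $0.4q=1/250$ with probability at least $0.4$. These tests have total $\langle\cdot\rangle$-probability at least $1/24$, which proves part 2. ∎
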